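# Majorize–Minimize Subspace Optimization With Unbounded Weights: Convergence Under Safeguarded Relaxation

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The convergence theory of majorize–minimize (MM) subspace algorithms requires bounded half-quadratic weights, which excludes the $\ell_p$ penalties with $1<p<2$. This paper removes that requirement for all coercive, continuously differentiable potentials of Geman–Reynolds type. Any gradient-related subspace and any fixed number of inner iterations may be used, and the criterion is not smoothed. In exchange, the initial residuals must be nonzero, and the relaxation parameter must be allowed to vary in an interval, however short. The gradient norms then tend to zero in the Cesàro sense. Their whole sequence tends to zero if the criterion is convex, if the potential is semialgebraic, or under a strong descent condition. For $\ell_p$ penalties, the distance to the minimizer is $O(k^{-(p-1)/(2-p)})$, and this exponent is attained. Counterexamples show that a constant relaxation parameter can fail whenever the weights are unbounded, and that varying it in a compact subinterval of $(0,2)$ does not rescue nondifferentiable potentials.**

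*Index Terms*—**Half-quadratic weights, image restoration, $\ell_p$ regularization, memory gradient, quadratic majorization, subspace optimization.**

## I. INTRODUCTION

Consider the recovery of an image from noisy linear measurements $y\approx Hx$. A common estimator minimizes over $\mathbb R^N$ the penalized least squares criterion

$$F(x)=\|Hx-y\|^2+\lambda\sum_{c=1}^C\psi(\tau_c(x)),\qquad \tau_c(x)=\|V_cx-\omega_c\|, \tag{1}$$

where $\lambda>0$, $V_c\in\mathbb R^{P\times N}\setminus\{0\}$ and $\omega_c\in\mathbb R^P$. We call the vectors $V_cx-\omega_c$ the *residuals*.

The MM subspace algorithm of Chouzenoux, Idier and Moussaoui [1] computes $x_{k+1}$ from $x_k$ by $J$ relaxed minimizations of quadratic majorants of $F$ along a few directions. Theorem 1 of [1] states that the gradients $g_k=\nabla F(x_k)$ tend to zero, for every $J\ge1$ and every relaxation parameter $\theta\in(0,2)$, provided that one direction is gradient related.

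In the Geman–Reynolds (GR) construction [4], the curvature of the majorant is set by the weight function

$$w(t)=\dot\psi(t)/t. \tag{2}$$

The theorem of [1] and its refinements [2], [3] need $w$ to be bounded. This fails for the generalized Gaussian potential $\psi(t)=t^p$, $1<p<2$ [5], although that potential is one of the motivating examples of [1]. A single small residual can then make the step arbitrarily short while the gradient is large, so the usual sufficient decrease inequality is lost.

We replace this inequality by a counting argument. When a small residual blocks a step, that step multiplies its norm by a large factor. Since residuals are bounded, blocked steps are rare unless residuals also shrink by large factors. Such shrinking is a near-exact cancellation, and an arbitrarily small change of $\theta$ prevents it.

This yields convergence guarantees for all coercive GR potentials with $\dot\psi(0^+)=0$, from any starting point with nonzero residuals. The gradient norms tend to zero on average in general, and in the ordinary sense under any one of several additional conditions, such as convexity. We also show that neither the control of cancellations nor differentiability can be dropped.

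Section II reviews earlier guarantees. Section III presents the relaxation strategy and the convergence theorems. Section IV treats $\ell_p$ penalties, and Section V gives the negative results. The longer proofs are in the Appendix.

## II. EXISTING CONVERGENCE RESULTS

### A. Subspace Algorithms With Bounded Weights

Table I lists the results closest to ours. The criteria of [2] are more general than (1) in other respects, but bounded weights are imposed in its Assumption 3(iv). To our knowledge, the block and stochastic extensions [6], [7] also rely on curvatures that remain bounded along the iterates. Generalized Krylov MM methods [8], including the limited memory variant of [9], obtain bounded weights by smoothing the potential.

**TABLE I.** Guarantees for MM subspace algorithms

| Reference | Weights | Main further condition | Conclusion |
|---|---|---|---|
| [1, Th. 1] | Bounded | None | $g_k\to0$ |
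| [2, Th. 3] | Bounded | Łojasiewicz inequality | Finite length |
| [3] | Bounded | Strong convexity, $\mathcal C^2$ | Linear rate |
| [9] | Bounded | Fixed smoothing | Convergence for the smoothed criterion |
| This paper | Possibly unbounded | $\dot\psi(0^+)=0$, safeguarded relaxation | Theorems 1 and 2 |

### B. Treatment of Singular Weights

Singular weights have mostly been studied for reweighted least squares in the whole space. One remedy is a vanishing smoothing parameter [10]. Without smoothing, Kuhn [11] showed that nonoptimal singular points repel Weiszfeld's iteration, and a related effect is discussed in [12] for wavelet-based restoration. Li [13] adjusts a line search to keep the residuals of an $\ell_p$ problem nonzero. Straszak and Vishnoi [14] analyze a damped scheme by means of a logarithmic potential. Random relaxation appears, for another purpose, in [15].

Repulsion, avoidance of zero residuals and logarithmic potentials are thus existing ideas. The difficulty specific to subspace methods is that the weighted normal equations are not solved. Only their projection on a few directions holds, and all but one of these directions are arbitrary.

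## III. PROPOSED RELAXATION STRATEGY

### A. GR Majorants With Unbounded Weights

Let $V$ be obtained by stacking the matrices $V_c$. We make the following assumptions.

**(A1)** $\psi$ is continuous and coercive on $[0,\infty)$, and $\psi(\sqrt{\cdot})$ is concave. On $(0,\infty)$, $\psi$ is $\mathcal C^1$ with $\dot\psi>0$. The limit $\mu=\dot\psi(0^+)$ exists in $[0,\infty]$.

**(A2)** $\ker H\cap\ker V=\{0\}$.

Then $w$ is positive and nonincreasing, and $F$ is coercive. If $\mu=0$, then $F$ is $\mathcal C^1$ on $\mathbb R^N$.

A point $x$ is called *regular* if $\tau_c(x)>0$ for every $c$. Almost every point is regular. At such a point, the GR matrix

$$A(x)=2H^TH+\lambda\sum_c w(\tau_c(x))\,V_c^TV_c \tag{3}$$

is positive definite. Concavity gives $\psi(t')\le\psi(t)+\frac12w(t)(t'^2-t^2)$, from which the classical majorization follows:

$$F(x+h)\le F(x)+\nabla F(x)^Th+\tfrac12h^TA(x)h,\qquad h\in\mathbb R^N. \tag{4}$$

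When $w$ is bounded, we put $w(0)=w(0^+)$, and regularity is not needed. When $w$ is unbounded, the constant curvature construction of Geman and Yang, also treated in [1], is unavailable. Indeed, $\psi(t)-\psi(0)\ge w(t)t^2/2$, which is not $O(t^2)$.

### B. MM Multidimensional Search

Let $D_k$ be the matrix of directions at iteration $k$, with first column $d_k$. The number of columns may vary. As in [1], we constrain only $d_k$.

**(A3)** There exist $\gamma_0,\gamma_1>0$ such that, for all $k$,

$$g_k^Td_k\le-\gamma_0\|g_k\|^2,\qquad\|d_k\|\le\gamma_1\|g_k\|.$$

This covers the memory gradient, supermemory gradient, gradient, SESOP and quasi-Newton subspaces of [1, Table I]. Symmetric preconditioners with spectra in a fixed compact subset of $(0,\infty)$ are allowed.

Fix $J\ge1$ and $0<\theta_-\le\theta_+<2$. We number the inner iterates consecutively as $z_n$, with $x_k=z_{kJ}$. For $kJ\le n<(k+1)J$,

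$$\Delta_n=-D_k\big(D_k^TA(z_n)D_k\big)^\dagger D_k^T\nabla F(z_n),\qquad z_{n+1}=z_n+\theta_n\Delta_n, \tag{5}$$

where $\theta_n\in[\theta_-,\theta_+]$ and $\dagger$ denotes the pseudo-inverse. For constant $\theta_n$, this is the algorithm of [1].

The step satisfies the projected normal equations

$$D_k^T\big(\nabla F(z_n)+A(z_n)\Delta_n\big)=0. \tag{6}$$

Hence $e_n:=\Delta_n^TA(z_n)\Delta_n=-\nabla F(z_n)^T\Delta_n$. With $\sigma=\theta_-(1-\theta_+/2)$, inequality (4) gives

$$F(z_n)-F(z_{n+1})\ge\sigma e_n. \tag{7}$$

The iterates therefore stay in the compact set $\mathcal K=\{F\le F(x_0)\}$, and $F(x_k)$ decreases to a limit $F_\infty$. We write

$$E_k=F(x_k)-F(x_{k+1}),\qquad f_k=F(x_k)-F_\infty.$$

Let $\bar\tau>0$ bound every $\tau_c$ on $\mathcal K$. By A2, $A(z_n)\succeq2H^TH+\lambda w(\bar\tau)V^TV\succeq\nu I$ for some $\nu>0$. From (7) and the Cauchy–Schwarz inequality,

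$$\|x_{k+1}-x_k\|^2\le\frac{4J}{\sigma\nu}E_k. \tag{8}$$

### C. Control of Cancellations

With $\log^+=\max(\log,0)$, we measure the shrinking of the residuals at step $n$ by

$$\xi_n=\sum_c\log^+\frac{\tau_c(z_n)}{\tau_c(z_{n+1})}.$$

The next condition takes the place of the bound on $w$.

**(A4)** Every $z_n$ is regular, and there exists $\Gamma>0$ such that

$$\sum_{n=n_1}^{n_2-1}\xi_n\le\Gamma\,(n_2-n_1+\log n_2)\qquad\text{for all }0\le n_1<n_2.$$

A4 lets residuals vanish geometrically fast, so it does not bound the weights. It can always be enforced.

*Proposition 1:* Assume A1 and A2, and let $x_0$ be regular.

(a) *Deterministic rule.* Take $\theta\in(0,2)$ and any $\rho>0$ with $\theta+4C\rho<2$. At each step, at least one value $\theta_n\in\{\theta,\theta+4\rho,\dots,\theta+4C\rho\}$ satisfies

$$\tau_c(z_n+\theta_n\Delta_n)\ge\rho\,\tau_c(z_n)\qquad\text{for all }c. \tag{9}$$

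If the first such value is always chosen, A4 holds.

(b) *Random rule.* Let the $\theta_n$ be independent and uniform on $[\theta_-,\theta_+]$, with $\theta_-<\theta_+$. Let $D_k$ be a measurable function of $\theta_0,\dots,\theta_{kJ-1}$. Then A4 holds almost surely, with a random $\Gamma$.

*Proof:* See Appendix A. ∎

Rule (a) takes the step of [1] unless that step would shrink a residual by a factor larger than $1/\rho$. The parameter $\rho$ may be arbitrarily small.

### D. Convergence Analysis

Define the growth factors of the first inner step by

$$R_{k,c}=\max\Big\{1,\frac{\tau_c(z_{kJ+1})}{\tau_c(x_k)}\Big\},\qquad R_k=\max_cR_{k,c}.$$

The first lemma says that a large gradient forces either a decrease of $F$ or the growth of a small residual. The second limits the total growth. Both are proved in Appendix B.

*Lemma 1:* Under A1–A4, there exists $\kappa>0$ such that, for all $k$ and all $s>0$,

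$$\|g_k\|\le\kappa\Big(\sqrt{(1+w(s))E_k}+\max_{c:\,\tau_c(x_k)<s}\dot\psi(\tau_c(x_k))\,R_{k,c}\Big), \tag{10}$$

where an empty maximum is zero.

*Lemma 2:* Under A1–A4, there exists $\Gamma'>0$ such that $\sum_{k<K}\log R_k\le\Gamma'K$ for all $K\ge1$.

Parts of our results use the following optional conditions.

**(A5)** *Strong descent* [16]. There exists $\gamma>0$ such that $E_k\ge\gamma\|g_k\|\,\|x_{k+1}-x_k\|$ for all $k$.

**(A6)** *Power bound.* For some $p\in(1,2)$ and $\kappa_0>0$, $\dot\psi(t)\le\kappa_0t^{p-1}$ on $(0,1]$.

**(A7)** *Łojasiewicz inequality.* There exist $\vartheta\in[\frac12,1)$ and $\kappa_L>0$ such that $\|\nabla F(x)\|\ge\kappa_L|F(x)-F_\infty|^\vartheta$ for all $x\in\mathcal K$ with $|F(x)-F_\infty|$ small enough.

***Theorem 1:*** Assume A1–A3 and $\mu=0$, and let $(x_k)$ be generated by (5) with any $J\ge1$. Suppose that $w$ is bounded or that A4 holds.

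(i) The sequence $(F(x_k))$ is nonincreasing, and

$$\lim_{K\to\infty}\frac1K\sum_{k<K}\|g_k\|=0.$$

(ii) We have $\lim_{k\to\infty}\|g_k\|=0$ in each of the following cases:

- (a) $w$ is bounded;
- (b) $F$ is convex;
- (c) A5 holds;
- (d) A6 and A7 hold.

(iii) If A5 and A7 hold, then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $(x_k)$ converges to a critical point of $F$.

*Proof:* See Appendix D. ∎

***Theorem 2:*** Assume A1–A4 and A6, and put $q=p/(p-1)$. Then

$$\min_{k<K}\|g_k\|=o\big(K^{-1/q}\big).$$

If, in addition, $\|g_k\|\ge\kappa_Lf_k^\vartheta$ for all large $k$, with $\kappa_L>0$ and $\vartheta\ge\frac12$, then

$$f_k=O\big(k^{-1/(\vartheta q-1)}\big). \tag{11}$$

In particular, $F(x_k)-\min F=O(k^{-(p-1)})$ when $F$ is convex.

*Proof:* See Appendix C. ∎

Case (ii)(a) of Theorem 1 is the GR statement of [1, Th. 1]. Part (iii) is a counterpart of [2, Th. 3] for unbounded weights. The exponent $1/q$ in Theorem 2 is the one known for gradient descent with a Hölder continuous gradient [18].

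*Remark 1:* If $\psi$ is semialgebraic and $\mu=0$, then case (ii)(d) applies. The Puiseux expansion of $\dot\psi$ at $0$ gives A6. Moreover, a $\mathcal C^1$ semialgebraic function satisfies a Łojasiewicz inequality with exponent below one near each point [17], and A7 follows by compactness. A nonconvex example with unbounded weights is $\psi(t)=(1+t^{3/2})^{1/2}$.

*Remark 2:* For $J=1$, A5 can be enforced for any potential. Fix $\gamma'>0$, and replace $D_k$ by its first column whenever $-g_k^T\Delta_k<\gamma'\|g_k\|\,\|\Delta_k\|$. By A3, the step actually used satisfies $e_k\ge\min(\gamma',\gamma_0/\gamma_1)\|g_k\|\,\|\Delta_k\|$, and (7) gives A5. With this test and either rule of Proposition 1, the full conclusion $g_k\to0$ holds for every potential satisfying A1 with $\mu=0$ (almost surely for the random rule).

### E. Implementation Issues

The random rule costs one draw per step. For the deterministic rule, the vectors $V_c\Delta_n$ are obtained from $VD_k$, which (5) already requires. For each $c$, (9) is a scalar quadratic inequality in $\theta_n$ that excludes at most one candidate. No further product with $H$ or $V$ is needed, and neither rule uses the exponent $p$.

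## IV. APPLICATION TO $\ell_p$ REGULARIZATION

*Corollary 1:* Let $\psi(t)=t^p$ with $1<p<2$, and assume A2–A4. Then $F$ has a unique minimizer $x^*$, and

$$F(x_k)-F(x^*)=O\big(k^{-2(p-1)/(2-p)}\big),\qquad\|x_k-x^*\|=O\big(k^{-(p-1)/(2-p)}\big). \tag{12}$$

If $x^*$ is regular, the convergence is linear.

*Proof:* A1 and A6 hold. With $m=p(p-1)\bar\tau^{p-2}$, the function $t^p-mt^2/2$ is convex and nondecreasing on $[0,\bar\tau]$. Hence $F(x)-\frac12x^T(2H^TH+\lambda mV^TV)x$ is convex on the convex set $\mathcal K$. By A2, $F$ is strongly convex on $\mathcal K$, with some modulus $m'>0$. Therefore

$$\frac{m'}2\|x_k-x^*\|^2\le F(x_k)-F(x^*)\le\frac{\|g_k\|^2}{2m'}. \tag{13}$$

Theorem 1(i) gives $F_\infty=F(x^*)$, and (11) with $\vartheta=\frac12$ gives (12).

If $x^*$ is regular, all the $\tau_c(x_k)$ exceed some $s>0$. Then (10) and (13) give $f_k=O(f_k-f_{k+1})$, so $f_k$ decays geometrically. ∎

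*Proposition 2:* The exponents in (12) are attained for every $p\in(1,2)$. Specifically, let $F(t,u)=|t|^p+u^2$, $D_k=-g_k$, $J=1$ and $\theta_n\equiv1$. For a nonempty open set of initial points, A4 holds and $\|x_k-x^*\|$ is of exact order $k^{-(p-1)/(2-p)}$.

*Proof:* See Appendix F. ∎

The constants that our proof gives in (11) and (12) grow exponentially with $J\Gamma$, and Proposition 1 provides $\Gamma$ proportional to $C$. These bounds identify asymptotic exponents. They are not practical iteration counts for large images.

## V. NECESSITY OF THE ASSUMPTIONS

### A. Constant Relaxation

One might hope that the theorem of [1] remains true whenever the iterates are regular. This fails for every differentiable potential with unbounded weights.

*Proposition 3:* Let $\theta\in(0,2)$, and let $\psi$ satisfy A1 with $\mu=0$ and $w$ unbounded. There exist a criterion (1) on $\mathbb R^2$ with $H=V=I$, an initial point, and directions satisfying A3, such that the iterates with $J=1$ and $\theta_n\equiv\theta$ are all regular and converge to a noncritical point.

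Moreover, given any sequence $\Gamma_n\to\infty$, there is a convex $\psi$ for which this happens with $\xi_n\le\Gamma_n$ for all large $n$.

*Proof:* See Appendix E. ∎

Bounded $\xi_n$ thus suffices for Theorem 1, whereas no bound tending to infinity suffices for the whole class of potentials.

### B. Nondifferentiable Potentials

When $\mu>0$, as for the $\ell_1$ norm, the algorithm can jam in the manner familiar from nonsmooth steepest descent [19].

*Proposition 4:* Let $\psi$ satisfy A1 with $\mu>0$, and fix $[\theta_-,\theta_+]\subset(0,2)$. Take $F(t,u)=\psi(|t|)+u^2$, $D_k=-g_k$ and $J=1$. There is a nonempty open set of initial points with the following property. For every sequence $(\theta_n)$ in $[\theta_-,\theta_+]$ that keeps the iterates regular, they converge to a point where $\partial F/\partial u\ne0$.

*Proof:* See Appendix F. ∎

## VI. CONCLUSION

For arbitrary gradient-related subspaces, the potentials satisfying A1 fall into three classes:

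- With bounded weights, any constant relaxation in $(0,2)$ works, as shown in [1].
- With unbounded weights and $\dot\psi(0^+)=0$, constant relaxation can fail. From a regular starting point, arbitrarily small corrections restore convergence in the sense of Theorem 1.
- With $\dot\psi(0^+)>0$, no relaxation rule with values in a compact subinterval of $(0,2)$ gives a general guarantee for (5).

Two questions remain open. We do not know whether the whole gradient sequence tends to zero outside the cases of Theorem 1(ii). Nor do we know whether constant relaxation succeeds from almost every initial point for a specific subspace, such as the memory gradient one.

## APPENDIX

### A. Proof of Proposition 1

Fix $c$, and put $t=V_cz_n-\omega_c\ne0$ and $\delta=V_c\Delta_n$. For $\theta',\theta''\in(0,2)$,

$$(\theta''-\theta')\,t=\theta''(t+\theta'\delta)-\theta'(t+\theta''\delta).$$

If both values violate (9) for this $c$, taking norms gives $|\theta''-\theta'|<4\rho$.

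(a) Each $c$ excludes at most one of the $C+1$ candidates, so one remains. By induction all iterates are regular, and $\xi_n\le C\log(1/\rho)$.

(b) For every $\rho>0$, the conditional probability given the past that $\tau_c(z_{n+1})<\rho\,\tau_c(z_n)$ is at most $4\rho/(\theta_+-\theta_-)$. The iterates are therefore almost surely regular. Integrating this tail bound shows that

$$X_{n,c}=\max\{1,\tau_c(z_n)/\tau_c(z_{n+1})\}^{1/2}$$

has conditional expectation at most $m=1+4/(\theta_+-\theta_-)$. Successive conditioning and Markov's inequality give

$$\Pr\Big(\prod_{n=n_1}^{n_2-1}X_{n,c}>m^{n_2-n_1}n_2^3\Big)\le n_2^{-3}.$$

These bounds are summable over $c$ and $0\le n_1<n_2$. By the Borel–Cantelli lemma, almost surely all but finitely many pairs $(n_1,n_2)$ satisfy

$$\sum_{n=n_1}^{n_2-1}\xi_n\le2C\big((n_2-n_1)\log m+3\log n_2\big).$$

Enlarging $\Gamma$ covers the remaining pairs. ∎

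### B. Proofs of Lemmas 1 and 2

*Lemma 1.* Put $n=kJ$, $\tau_c=\tau_c(x_k)$ and $\delta_c=V_c\Delta_n$. The first row of (6) and A3 give

$$\gamma_0\|g_k\|^2\le d_k^TA(x_k)\Delta_n\le\gamma_1\|g_k\|\,\|A(x_k)\Delta_n\|.$$

By (3),

$$\frac{\gamma_0}{\gamma_1}\|g_k\|\le2\|H\|\,\|H\Delta_n\|+\lambda\sum_c\|V_c\|\,w(\tau_c)\|\delta_c\|. \tag{14}$$

By (7),

$$2\|H\Delta_n\|^2+\lambda\sum_cw(\tau_c)\|\delta_c\|^2=e_n\le E_k/\sigma.$$

Thus $\|H\Delta_n\|\le\sqrt{E_k/(2\sigma)}$ and

$$w(\tau_c)\|\delta_c\|\le\sqrt{w(\tau_c)E_k/(\lambda\sigma)}. \tag{15}$$

If $\tau_c\ge s$, we use (15) together with $w(\tau_c)\le w(s)$. If $\tau_c<s$, we use instead

$$\theta_-\|\delta_c\|\le\tau_c+\tau_c(z_{n+1})\le2R_{k,c}\tau_c,$$

which gives $w(\tau_c)\|\delta_c\|\le2\dot\psi(\tau_c)R_{k,c}/\theta_-$. Substitution in (14) proves (10). ∎

*Lemma 2.* Since $\log^+r=\log r+\log^+(1/r)$, telescoping gives

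$$\sum_{k<K}\log R_k\le\sum_{n<KJ}\sum_c\log^+\frac{\tau_c(z_{n+1})}{\tau_c(z_n)}=\sum_c\log\frac{\tau_c(x_K)}{\tau_c(x_0)}+\sum_{n<KJ}\xi_n.$$

By A4, we may take $\Gamma'=2\Gamma J+\sum_c\log(\bar\tau/\tau_c(x_0))$. ∎

### C. Proof of Theorem 2

Call $k$ *good* if $R_k\le\exp(4\Gamma')$. By Lemma 2, at most $K/4$ indices below $K$ are not good.

Let $k$ be good and large enough that $E_k\le1$. If $E_k>0$, take $s=E_k^{1/p}$ in (10). By A6,

$$(1+w(s))E_k\le(1+\kappa_0)E_k^{2/q},\qquad\sup_{0<t<s}\dot\psi(t)\le\kappa_0E_k^{1/q}.$$

Hence, for a constant $\kappa_1$,

$$\|g_k\|^q\le\kappa_1E_k. \tag{16}$$

If $E_k=0$, letting $s\to0$ in (10) gives $g_k=0$, so (16) still holds.

At least $K/4$ good indices lie in $[\lfloor K/2\rfloor,K)$. Summing (16) over them gives, for large $K$,

$$\frac K4\min_{k<K}\|g_k\|^q\le\kappa_1f_{\lfloor K/2\rfloor}\longrightarrow0.$$

This proves the first assertion.

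For (11), we may assume that $f_k>0$ for all $k$. Put $\beta=\vartheta q-1$, which is positive because $q>2$. For large good $k$, (16) gives $f_k-f_{k+1}\ge\kappa_2f_k^{1+\beta}$ with $\kappa_2=\kappa_L^q/\kappa_1$. By convexity of $t\mapsto t^{-\beta}$,

$$f_{k+1}^{-\beta}-f_k^{-\beta}\ge\beta f_k^{-\beta-1}(f_k-f_{k+1})\ge\beta\kappa_2.$$

For every other $k$, the left side is nonnegative. Thus $f_K^{-\beta}\ge\frac34\beta\kappa_2K-O(1)$, which is (11).

If $F$ is convex, then

$$F(x_k)-\min F\le\|g_k\|\operatorname{diam}\mathcal K. \tag{17}$$

The first assertion gives $F_\infty=\min F$, and (11) applies with $\vartheta=1$. ∎

### D. Proof of Theorem 1

*Bounded weights.* Inequalities (14) and (15) do not use A4, and they give $\|g_k\|^2=O(E_k)$. Hence $g_k\to0$, which proves (i) and (ii) in this case. For the rest of (i) and (ii), we assume A4.

*Part (i).* Let $G=\max_{\mathcal K}\|\nabla F\|$ and $R>1$. By Lemma 2, at most $\Gamma'K/\log R$ indices below $K$ satisfy $R_k>R$. We bound $\|g_k\|$ by $G$ at these indices and by (10) at the others. Since $E_k\to0$, for every $s>0$,

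$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\|g_k\|\le\frac{G\Gamma'}{\log R}+\kappa R\sup_{0<t<s}\dot\psi(t).$$

Let $s\to0$, using $\mu=0$, and then let $R\to\infty$.

*Part (ii)(b).* By (i) and (17), $F_\infty=\min F$. Every cluster point of the bounded sequence $(x_k)$ is thus a minimizer. Continuity of $\nabla F$ gives $g_k\to0$.

*Parts (ii)(c) and (ii)(d).* Suppose that, for some $\varepsilon>0$, there are arbitrarily large indices $k_1$ with $\|g_{k_1}\|\ge2\varepsilon$. For each of them, let $k_2>k_1$ be the first index with $\|g_{k_2}\|<\varepsilon$. It exists by (i). Since $\nabla F$ is uniformly continuous on $\mathcal K$, there is $\delta>0$, independent of $k_1$, such that

$$\|x_{k_2}-x_{k_1}\|\ge\delta. \tag{18}$$

Under A5, $\|x_{k_2}-x_{k_1}\|\le f_{k_1}/(\gamma\varepsilon)\to0$. This contradicts (18) and proves (c).

For (d), we first show that

$$k_2-k_1=O(\log k_1). \tag{19}$$

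Put $\eta=(p-1)/2$, and choose $Z$ large enough that

$$Z\ge4\Gamma(J+1)/\eta,\qquad2\kappa\kappa_0\exp(-\eta Z)\le\varepsilon.$$

Set $s=\exp(-Z)$ and

$$\zeta_{n,c}=\log^+\frac1{\tau_c(z_n)},\qquad\Phi_n=\sum_c\log\Big(1+\frac{\zeta_{n,c}}Z\Big)\ge0.$$

At any step, the $c$th term of $\Phi_n$ increases by at most $Z^{-1}\log^+(\tau_c(z_n)/\tau_c(z_{n+1}))$. In particular, $\Phi_{n+1}-\Phi_n\le\xi_n/Z$.

Take $k_1$ so large that $\kappa\sqrt{(1+w(s))E_k}\le\varepsilon/2$ for all $k\ge k_1$. Let $k_1\le k<k_2$ and $n=kJ$. Since $\|g_k\|\ge\varepsilon$, (10) and A6 provide an index $c$ with $\tau:=\tau_c(x_k)<s$ and

$$R_{k,c}\ge\frac{\varepsilon}{2\kappa\kappa_0}\tau^{-2\eta}\ge s^\eta\tau^{-2\eta}\ge\tau^{-\eta}>1.$$

Thus $\tau_c(z_{n+1})\ge\tau^{1-\eta}$. It follows that $\zeta_{n+1,c}\le(1-\eta)\zeta_{n,c}$, while $\zeta_{n,c}>Z$. The increment of the $c$th term of $\Phi_n$ is therefore at most

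$$\log\Big(1-\frac{\eta\,\zeta_{n,c}}{Z+\zeta_{n,c}}\Big)\le-\frac\eta2.$$

So $\Phi_{n+1}-\Phi_n\le\xi_n/Z-\eta/2$ at each of these $k_2-k_1$ steps. Summing over $k_1J\le n<k_2J$ and using A4, we obtain

$$\frac\eta2(k_2-k_1)\le\Phi_{k_1J}+\frac\Gamma Z\big(J(k_2-k_1)+\log(k_2J)\big).$$

Since $\log k_2\le\log k_1+(k_2-k_1)$, the choice of $Z$ gives

$$\frac\eta4(k_2-k_1)\le\Phi_{k_1J}+\frac\Gamma Z\log(k_1J).$$

By A4, $\zeta_{n,c}\le\zeta_{0,c}+\sum_{i<n}\xi_i=O(n)$, so $\Phi_{k_1J}=O(\log k_1)$. This proves (19).

Now (8) and the Cauchy–Schwarz inequality yield

$$\|x_{k_2}-x_{k_1}\|^2\le\frac{4J}{\sigma\nu}(k_2-k_1)f_{k_1}=O(f_{k_1}\log k_1).$$

By A7 and (11), the right side tends to zero. This contradicts (18) and proves (d).

*Part (iii).* We use the argument of [16]. If some $f_k$ vanishes, the sequence is eventually constant by (8). Otherwise, A5, A7 and the concavity of $t^{1-\vartheta}$ give, for large $k$,

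$$\|x_{k+1}-x_k\|\le\frac{f_k-f_{k+1}}{\gamma\kappa_Lf_k^\vartheta}\le\frac{f_k^{1-\vartheta}-f_{k+1}^{1-\vartheta}}{\gamma\kappa_L(1-\vartheta)}.$$

The right side is summable, so $(x_k)$ converges. Its limit is critical by (i). ∎

### E. Proof of Proposition 3

Take $\lambda=1$, $P=1$, $\omega_c=0$ and $y=-(\frac12,\frac12)$. Then $F$ is symmetric in its two coordinates, and $\nabla F(0)=(1,1)$. Let $a_k=2^{-k}a_0$, with $a_0>0$ so small that

$$\|\nabla F-(1,1)\|\le\tfrac1{16}\ \text{ on }[0,a_0]^2,\qquad8a_k+32\dot\psi(a_k/8)<\theta/4\ \text{ for all }k.$$

We seek iterates $x_k=(a_k,b_k)$ for even $k$ and $x_k=(b_k,a_k)$ for odd $k$, with $0<b_k\le a_k/8$.

For $0<b\le a_k/8$ and $0<b'\le a_{k+1}/8$, put

$$x=(a_k,b),\qquad h=(b'-a_k,\;a_{k+1}-b),\qquad G_k(b,b')=h^TA(x)h+\theta\,\nabla F(x)^Th.$$

If $G_k(b,b')=0$, the update (5) along $h$ maps $x$ to $x+h=(b',a_{k+1})$. By symmetry, it suffices to solve $G_k(b_k,b_{k+1})=0$ for all $k$.

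We have $\|h\|\le2a_k$, $\|\nabla F(x)\|\le2$ and $-(1,1)^Th\ge7a_k/16$. Hence

$$a_k/4\le-\nabla F(x)^Th\le4a_k. \tag{20}$$

At $b=a_k/8$, the choice of $a_0$ gives

$$h^TA(x)h\le4a_k^2\big(2+w(a_k/8)\big)<\theta a_k/4,$$

so $G_k<0$. On the other hand,

$$h^TA(x)h\ge w(b)(3a_k/8)^2. \tag{21}$$

Since $w(0^+)=\infty$, there is $\underline b_k\in(0,a_k/8)$ such that $G_k(\underline b_k,b')>0$ for every admissible $b'$.

Let $I_k=[\underline b_k,a_k/8]$. For each $b'\in I_{k+1}$, the intermediate value theorem gives $b\in I_k$ with $G_k(b,b')=0$. Solving backward, we see that the first $K$ equations define a nonempty closed subset of the compact product $\prod_kI_k$. These subsets are nested, so one sequence $(b_k)$ solves all the equations.

Put $h_k=x_{k+1}-x_k$ and $D_k=d_k=\|g_k\|h_k/\|h_k\|$. By (20), A3 holds with $\gamma_0=1/16$ and $\gamma_1=1$. The iterates are regular and tend to the noncritical point $0$.

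For the last assertion, (20), (21) and $G_k=0$ give $w(b_k)(3a_k/8)^2\le8a_k$. Therefore

$$b_k\ge\frac9{512}\,a_k\dot\psi(b_k),\qquad\xi_k=\log\frac{a_k}{b_{k+1}}\le\log\frac{114}{\dot\psi(b_{k+1})}. \tag{22}$$

Choose for $\dot\psi$ the least concave function on $[0,\infty)$ such that

$$\dot\psi(t)\ge\min(\sqrt t,1)\ \text{ for all }t,\qquad\dot\psi(8^{-k})\ge\min\big(1,114\exp(-\Gamma_k)\big)\ \text{ for all }k.$$

These lower bounds are at most one and tend to zero at the origin. Hence $\dot\psi$ is continuous and nondecreasing, with $\dot\psi(0)=0$. Its primitive $\psi$ is convex, satisfies A1, and has unbounded weights.

By (22), $b_{k+1}\ge(9a_{k+1}/512)^2\ge8^{-k}$ for large $k$. A second use of (22) gives $\xi_k\le\Gamma_k$ for large $k$. ∎

### F. Proofs of Propositions 2 and 4

Let $F(t,u)=\psi(|t|)+u^2$, which has the form (1) and satisfies A2. At a regular point, $\nabla F=(w(|t|)t,\,2u)$ and $A=\operatorname{Diag}(w(|t|),2)$. Put

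$$r=\frac{2|u|}{\dot\psi(|t|)},\qquad\eta=\frac2{w(|t|)},\qquad\chi=\frac{1+r^2}{1+\eta r^2}.$$

With $D_k=-g_k$ and $J=1$, the update (5) reads

$$t^+=(1-\theta_k\chi)\,t,\qquad u^+=(1-\theta_k\eta\chi)\,u. \tag{23}$$

*Proposition 2.* Here $\theta_k=1$. With $\beta=1-\eta\chi=(1-\eta)/(1+\eta r^2)$, (23) becomes $t^+=-\beta r^2t$ and $u^+=\beta u$. When $\beta>0$, it follows that

$$\log r^+=(3-2p)\log r+(2-p)\log\beta.$$

Let $\alpha=(2-p)/(p-1)$, so that $\eta=\frac2p\big(2|u|/(pr)\big)^\alpha$. Consider the open set

$$U=\{(t,u):\ t\ne0,\ 0<|u|<\bar u,\ |\log r|<1\}.$$

For small $\bar u$, the quantity $1-\beta$ lies between two positive multiples of $|u|^\alpha$ on $U$. Since $|3-2p|<1$, we can reduce $\bar u$ so that, on $U$,

$$\tfrac12\le\beta<1,\qquad(2-p)|\log\beta|\le1-|3-2p|.$$

Then $U$ is invariant, and $|t^+/t|=\beta r^2$ is bounded away from zero. This gives A4.

The increments

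$$|u_{k+1}|^{-\alpha}-|u_k|^{-\alpha}=|u_k|^{-\alpha}(\beta_k^{-\alpha}-1)$$

lie between two positive constants. Hence $|u_k|$ is of exact order $k^{-1/\alpha}$. Since $x^*=0$, $\|x_k\|\ge|u_k|$ and $F(x_k)\ge u_k^2$, both bounds in (12) are attained. ∎

*Proposition 4.* Choose $m,\bar t>0$ with $\dot\psi\ge m$ on $(0,\bar t\,]$ and $\bar t\le m/16$. Choose $\bar r>0$ with $\theta_+(1+\bar r^2)<2$. Consider the open set where $0<|t|<\bar t$ and $0<|u|<m\bar r/2$.

On this set, $r\le\bar r$ and $\eta\le2|t|/m\le1/8$, so $1\le\chi\le1+\bar r^2$. Consequently

$$|1-\theta_k\chi|\le\bar\rho:=\max\{1-\theta_-,\ \theta_+(1+\bar r^2)-1\}<1,$$

$$0<\theta_k\eta\chi\le4|t|/m\le\tfrac14.$$

By (23), regular iterates remain in the set, and $|t_k|\le\bar\rho^{\,k}|t_0|$. Moreover, $u_k$ keeps its sign, $|u_k|$ decreases, and

$$|u_k|\ge|u_0|\prod_{j\ge0}\big(1-\bar\rho^{\,j}/4\big)>0.$$

The iterates therefore converge to $(0,u_\infty)$ with $u_\infty\ne0$, where $\partial F/\partial u=2u_\infty\neq0$. ∎

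## REFERENCES

[1] E. Chouzenoux, J. Idier, and S. Moussaoui, "A majorize–minimize strategy for subspace optimization applied to image restoration," *IEEE Trans. Image Process.*, vol. 20, no. 6, pp. 1517–1528, 2011.

[2] E. Chouzenoux, A. Jezierska, J.-C. Pesquet, and H. Talbot, "A majorize-minimize subspace approach for $\ell_2$–$\ell_0$ image regularization," *SIAM J. Imag. Sci.*, vol. 6, no. 1, pp. 563–591, 2013. Numbering as in arXiv:1112.6272.

[3] E. Chouzenoux and J.-C. Pesquet, "Convergence rate analysis of the majorize–minimize subspace algorithm," *IEEE Signal Process. Lett.*, vol. 23, no. 9, pp. 1284–1288, 2016.

[4] D. Geman and G. Reynolds, "Constrained restoration and the recovery of discontinuities," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 14, no. 3, pp. 367–383, 1992.

[5] C. Bouman and K. Sauer, "A generalized Gaussian image model for edge-preserving MAP estimation," *IEEE Trans. Image Process.*, vol. 2, no. 3, pp. 296–310, 1993.

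[6] E. Chouzenoux and J.-B. Fest, "Convergence analysis of block majorize-minimize subspace approach," *Optim. Lett.*, 2023.

[7] E. Chouzenoux and J.-B. Fest, "SABRINA: A stochastic subspace majorization-minimization algorithm," *J. Optim. Theory Appl.*, vol. 195, 2022.

[8] G. Huang, A. Lanza, S. Morigi, L. Reichel, and F. Sgallari, "Majorization–minimization generalized Krylov subspace methods for $\ell_p$–$\ell_q$ optimization applied to image restoration," *BIT Numer. Math.*, vol. 57, pp. 351–378, 2017.

[9] M. Pasha, E. de Sturler, and M. E. Kilmer, "A provably convergent MM-GKS variant for large-scale inverse problems," arXiv:2609.17229, 2026.

[10] I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk, "Iteratively reweighted least squares minimization for sparse recovery," *Commun. Pure Appl. Math.*, vol. 63, no. 1, pp. 1–38, 2010.

[11] H. W. Kuhn, "A note on Fermat's problem," *Math. Program.*, vol. 4, pp. 98–107, 1973.

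[12] M. Figueiredo, J. Bioucas-Dias, and R. Nowak, "Majorization-minimization algorithms for wavelet-based image restoration," *IEEE Trans. Image Process.*, vol. 16, no. 12, pp. 2980–2991, 2007.

[13] Y. Li, "A globally convergent method for $l_p$ problems," *SIAM J. Optim.*, vol. 3, no. 3, pp. 609–629, 1993.

[14] D. Straszak and N. K. Vishnoi, "IRLS and slime mold: Equivalence and convergence," arXiv:1601.02712, 2016.

[15] M. Raydan and B. F. Svaiter, "Relaxed steepest descent and Cauchy–Barzilai–Borwein method," *Comput. Optim. Appl.*, vol. 21, pp. 155–167, 2002.

[16] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, no. 2, pp. 531–547, 2005.

[17] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, vol. 17, no. 4, pp. 1205–1223, 2007.

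[18] M. Yashtini, "On the global convergence rate of the gradient descent method for functions with Hölder continuous gradients," *Optim. Lett.*, vol. 10, pp. 1361–1370, 2016.

[19] P. Wolfe, "A method of conjugate subgradients for minimizing nondifferentiable functions," *Math. Program. Study*, vol. 3, pp. 145–173, 1975.
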